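# Low-rank matrices in a subspace and the matrix ellipsoid problem at the unit radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the complexity of the matrix ellipsoid problem depends on the number $m$ of its generators, when they are orthonormal in the Frobenius scalar product. The optimal radius is then at least one. We show that equality can be tested exactly in time $m^{O(\sqrt m)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the square root cannot be improved, while comparing the radius with any fixed rational number greater than one requires a power of the input length that grows linearly in $m$. The test comes from a general result: for $r\le\sqrt m$, the existence of a real matrix of rank at most $r$ in an affine family given by $m$ rational $n\times n$ matrices can be decided in time $m^{O(r\sqrt m)}n^{O(r)}$ times a polynomial in the input length. No genericity is assumed. We also treat finite fields and symmetric tensors of fixed order.

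**Keywords:** Matrix ellipsoid problem, MinRank problem, rank-one tensors, subexponential algorithms, Exponential Time Hypothesis.

## 1 Introduction

**Motivation.** Let $L$ be an $m$-dimensional space of real symmetric $n\times n$ matrices, with a Frobenius-orthonormal basis $A_1,\dots,A_m$. The matrix ellipsoid problem asks for the radius

$$R(L)=\max\Big\{\rho:\ I+\sum_{k=1}^m w^{(k)}A_k\succeq0\quad\forall w\in\mathbb R^m,\ \|w\|\le\rho\Big\}.$$

Nesterov [14, Theorem 4] related it to maximization of quartic and cubic forms. In particular,

$$R(L)^{-2}=\max_{\|u\|=1}\sum_{k=1}^m\langle A_ku,u\rangle^2. \tag{1.1}$$

Since $L=-L$, we also have

$$R(L)=\min\{\|X\|_F:\ X\in L,\ \lambda_{\max}(X)\ge1\}. \tag{1.2}$$

Hence $R(L)\ge1$, with equality exactly when $L$ contains a matrix of rank one.

The NP-hardness proof in [14] uses the orthonormal matrices $(e_ie_j^T+e_je_i^T)/\sqrt2$, one for each edge of a graph. By the Motzkin–Straus theorem [13], $R(L)^{-2}=1-1/\omega$, where $\omega$ is the clique number. These instances have two special features. Their radius approaches one as $\omega$ grows. Also, they can be solved in time $2^{O(\sqrt m)}$, because every subgraph has a vertex of degree at most $\sqrt{2m}$. Is this square root an accident of the reduction, or a property of all ellipsoids of small radius?

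We show that, under ETH, it holds at the unit radius and nowhere above it. The equality $R(L)=1$ can be tested in time $m^{O(\sqrt m)}\ell^{O(1)}$, where $\ell$ is the input length. For each fixed rational $\rho>1$, ETH excludes a test of $R(L)\le\rho$ in time $f(m)\ell^{o(m)}$, for any computable $f$.

The positive result extends to the MinRank problem, which is NP-hard [3]. Direct elimination solves its rank-one case in time exponential in $\min\{m,n\}$, and we know of no earlier exact worst-case algorithm that is subexponential in $m$. The polynomial-time methods of [5, 10, 12] need genericity assumptions. The method of [1] takes time $2^{\tilde O(\sqrt n)}$ at fixed accuracy, but returns only an approximately rank-one matrix.

The idea of guessing kernel vectors, or treating them as unknowns, is due to Kipnis and Shamir [11] and to Goubin and Courtois [6]. Its usual analysis assumes that each vector imposes about $n$ independent conditions, which is false in the worst case. We use both kernels, and prove that $O(\sqrt m)$ vectors always suffice to reach a tangent space of the variety of low-rank matrices. There the problem can be made linear. The passage from parametric linear systems to real elimination in few variables is in the spirit of [8].

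**Contents.** Section 2 contains a probabilistic counting lemma. In Section 3 we apply it to matrices of low rank, and in Section 4 to symmetric tensors. Section 5 shows that the resulting exponents are nearly optimal under ETH. Section 6 treats radii greater than one.

**Notation.** We write $x^{(i)}$ for the coordinates of a vector, $e_i$ for the basis vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A real subspace is given by an arbitrary rational basis. Time means bit complexity, and in complexity bounds we assume $m,n\ge2$.

We use the following special case of Renegar's theorem [15].

**(R)** Let $p_1,p_2$ be rational polynomials of degree at most $D\ge2$ in $N$ variables, of total length $\ell$. Real solvability of the system $p_1=0$, $p_2>0$ (or $p_2\ge0$) can be decided in time $D^{O(N)}\ell^{O(1)}$.

By [9], ETH is equivalent to the existence of $\delta>0$ such that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$.

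## 2 Random kernel vectors

Let $L$ be a space of $d$-linear forms on a product $V_1\times\dots\times V_d$ of finite-dimensional spaces over any field, with $\dim L\le m$. A vector $a\in V_l$ *annihilates* $X$ if substituting $a$ for the $l$th argument of $X$ gives the zero form.

Consider independent, finitely supported random vectors $a^l_i\in V_l$, $1\le l\le d$, $0\le i\le s$, whose distribution depends only on $l$. Define

$$L_1=\{X\in L:\ a_i^l\text{ annihilates }X\text{ for all }l\text{ and all }1\le i\le s\}. \tag{2.1}$$

**Lemma 1** *The probability that $X(a_0^1,\dots,a_0^d)\ne0$ for some $X\in L_1$ is at most $m/(s+1)^d$.*

**Proof:**
For $\alpha\in\{0,\dots,s\}^d$ put $a_\alpha=(a^1_{\alpha^{(1)}},\dots,a^d_{\alpha^{(d)}})$. Call $\alpha$ *marked* if some $X_\alpha\in L$ is annihilated by all $a_i^l$ with $i\ne\alpha^{(l)}$ and satisfies $X_\alpha(a_\alpha)\ne0$.

If $\beta\ne\alpha$, then one of the vectors in $a_\beta$ annihilates $X_\alpha$, so $X_\alpha(a_\beta)=0$. Hence the forms $X_\alpha$ are linearly independent, and at most $m$ indices are marked. By symmetry, all $(s+1)^d$ indices are marked with the same probability. The event in the lemma is that $\alpha=0$ is marked. □

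Call a distribution on a space $K$ *spread* if each proper subspace of $K$ has probability at most $\frac12$. Its support then spans $K$.

**Corollary 1** *Suppose the vectors $a^l_i$ have spread distributions on subspaces $K_l\subseteq V_l$, and let $s=\lfloor4m^{1/d}\rfloor$. Then, with probability at least $\frac12$, all forms in $L_1$ vanish on $K_1\times\dots\times K_d$.*

**Proof:**
Suppose some $X\in L_1$ is nonzero on this product. The vectors $a_0^1,\dots,a_0^d$ are independent of $L_1$. Substitute them one after another. Each substitution leaves a nonzero form on the remaining factors with probability at least $\frac12$. By Lemma 1, the probability that such an $X$ exists is therefore at most $2^dm/(s+1)^d\le2^{-d}$. □

Over a finite field, the uniform distribution is spread. On $\mathbb R^p$, $p\le n$, we use the vector

$$h(\tau)=(1,\tau,\dots,\tau^{p-1}),\qquad \tau\text{ uniform in }\{1,\dots,2n\}. \tag{2.2}$$

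Its distribution is spread, since a nonzero polynomial of degree less than $p$ has fewer than $p$ roots.

For symmetric tensors and generic vectors, a threshold of the same order $m^{1/d}$ appears in Green's hyperplane restriction theorem [7]. In our applications the vectors are confined to the kernel of an unknown solution.

## 3 Matrices of low rank

Let $A_1,\dots,A_m$ be arbitrary $n\times n$ matrices, let $L$ be their span, and put $A(w)=\sum_kw^{(k)}A_k$. We consider the MinRank problem:

$$\text{Decide whether there exists }w\text{ with }w^{(1)}=1\text{ and }\operatorname{rank}A(w)\le r. \tag{3.1}$$

Suppose that $w_*$ is a solution. Denote

$$X_*=A(w_*),\qquad K=\ker X_*,\qquad K'=\ker X_*^T,\qquad s=\lfloor4\sqrt m\rfloor.$$

For $a_1,\dots,a_s\in K$ and $b_1,\dots,b_s\in K'$, the space (2.1) is

$$L_1=\{X\in L:\ Xa_i=0,\ X^Tb_i=0,\ i=1,\dots,s\}.$$

It contains $X_*$. Call these vectors *good* if $b^TXa=0$ for all $X\in L_1$, $a\in K$, $b\in K'$. By Corollary 1, vectors drawn from spread distributions are good with probability at least $\frac12$.

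For good vectors we have

$$U\stackrel{\rm def}{=}\operatorname{span}\{Xa:\ X\in L_1,\ a\in K\}\subseteq\operatorname{Im}X_*.$$

Thus $p=\dim U\le r$. Choose $X_j\in L_1$, $g_j\in K$ and vectors $c_j$ such that

$$X_1g_1,\dots,X_pg_p\text{ is a basis of }U,\qquad X_*c_j=X_jg_j,\quad j=1,\dots,p. \tag{3.2}$$

Consider the following linear system in the $m$-dimensional unknowns $w_0,\dots,w_p$:

$$\begin{aligned}
A(w_j)a_i=0,\quad A(w_j)^Tb_i&=0,&&1\le i\le s,\ 0\le j\le p,\\
A(w_0)c_j-A(w_j)g_j&=0,&&1\le j\le p.
\end{aligned} \tag{3.3}$$

**Lemma 2** *Over any field, let the vectors $a_i,b_i$ be good and let (3.2) hold. Then (3.3) has a solution with $w_0=w_*$, and every solution satisfies $\operatorname{rank}A(w_0)\le r$.*

**Proof:**
For the first statement, choose $w_j$ with $A(w_j)=X_j$. Now take any solution. All the matrices $A(w_j)$ belong to $L_1$. Therefore $A(w_0)$ maps $K$ and the vectors $c_j$ into $U$. By (3.2), the vectors $c_j$ are independent modulo $K$. Thus $A(w_0)$ maps a space of dimension $\dim K+p$ into a space of dimension $p$. Its kernel has dimension at least $\dim K\ge n-r$. □

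Each vector in (3.3) can be described by at most $r$ unknown parameters. Over the reals we solve the system for all values of these parameters at once.

**Lemma 3** *Let $C(y)$ be a real matrix with $\nu$ columns whose entries are affine in $y$. Consider the columns of the coefficients of $1,\lambda,\dots,\lambda^{\nu-1}$ in*

$$\operatorname{adj}\big(C(y)^TC(y)+\lambda I\big).$$

*These $\nu^2$ vectors are polynomials in $y$ of degree at most $2\nu$. For each real $y$, the kernel of $C(y)$ is spanned by a subset of their values.*

**Proof:**
The degree bound is clear. Let the kernel have dimension $j\ge1$, and diagonalize $C(y)^TC(y)$. On the kernel, the adjugate acts as multiplication by $\lambda^{j-1}\prod_i(\mu_i+\lambda)$, where $\mu_i$ are the positive eigenvalues. On the orthogonal complement it is divisible by $\lambda^j$. So the coefficient of $\lambda^{j-1}$ is a positive multiple of the projector onto the kernel. □

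**Theorem 1** *Let $1\le r\le\sqrt m$. For rational data and real unknowns, problem (3.1) can be solved deterministically in time*

$$m^{O(r\sqrt m)}\,n^{O(r)}\,\ell^{O(1)}.$$

**Proof:**
First we reduce $n$. The minors of $A(w)$ of order $r+1$ are forms of degree $r+1$ in $m$ variables. If there is no nonzero minor, the answer is positive. Otherwise, select at most $m^{r+1}$ minors that span all of them, and keep the principal submatrix on the indices they involve. This takes time $(mn)^{O(r)}\ell^{O(1)}$ and preserves the set of solutions. From now on $n=m^{O(r)}$. Let $H(w)$ be the sum of squares of the selected minors.

Suppose a solution $w_*$ exists. Let $J$ and $J'$ index a column basis and a row basis of $X_*$. The coordinates outside $J$ of a vector in $K$ can be prescribed arbitrarily, and they determine the vector. Prescribing them by (2.2) gives a spread distribution on $K$. We do the same for $K'$ and $J'$.

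By Corollary 1, there are good vectors $a_i,b_i$ of this form. Such vectors span $K$, so the vectors $g_j$ in (3.2) can be taken of this form too. The vectors $c_j$ can be taken with support in $J$.

Call the sets $J,J'$, the number $p$ and the $2s+p$ integers $\tau$ a *pattern*. There are $(2n)^{O(r+s)}=m^{O(r\sqrt m)}$ patterns, and we enumerate all of them. Given a pattern, collect the unspecified coordinates of $a_i,b_i,g_j,c_j$ in a vector $y$. Its dimension is at most $2r(s+r)=O(r\sqrt m)$. System (3.3) has a matrix $C(y)$, affine in $y$, with $\nu=(p+1)m$ columns.

For each of the $\nu^2$ vectors from Lemma 3, let $\Phi(y)$ be its block corresponding to $w_0$. Test whether the system

$$H(\Phi(y))=0,\qquad \big(\Phi^{(1)}(y)\big)^2>0 \tag{3.4}$$

has a real solution. Any solution gives a solution $\Phi(y)/\Phi^{(1)}(y)$ of (3.1).

Conversely, take the pattern and the value of $y$ obtained from $w_*$. Some of the vectors from Lemma 3 span the solution space of (3.3). By Lemma 2, all these vectors satisfy $H(\Phi(y))=0$. At least one has $\Phi^{(1)}(y)\ne0$, because $w_*^{(1)}=1$. Hence one of the tests succeeds.

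The polynomials in (3.4) have degree $m^{O(1)}$ in $O(r\sqrt m)$ variables. They can be expanded by interpolation, and the system can be tested by (R), in time $m^{O(r\sqrt m)}\ell^{O(1)}$. □

**Corollary 2** *The equality $R(L)=1$ can be tested in time $m^{O(\sqrt m)}\ell^{O(1)}$.*

**Proof:**
Apply Theorem 1 with $r=1$, placing each of the $m$ basis matrices first in turn. □

Over a finite field the parameters can simply be guessed.

**Theorem 2** *Over the field with $q$ elements, for any $r\ge1$, problem (3.1) can be solved by a randomized algorithm with one-sided error at most $\frac12$ in time $q^{O(r\sqrt m)}\ell^{O(1)}$.*

**Proof:**
If $r>\sqrt m$, use exhaustive search. Otherwise, draw independent uniform vectors $a_i,b_i$, $i\le s$, and $g_j,c_j$, $j\le r$. For each $p\le r$, find a solution of (3.3) with $w_0^{(1)}=1$, if there is one, and check the rank of $A(w_0)$.

Suppose $w_*$ exists. With probability at least $q^{-2rs}$, all $a_i$ lie in $K$ and all $b_i$ lie in $K'$. They are then good with probability at least $\frac12$.

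Let $j\le\dim U$, and suppose the first $j-1$ basis vectors in (3.2) have been chosen. The vectors $g\in K$ for which $L_1g$ lies in their span form a proper subspace of $K$. Thus $g_j$ is suitable with probability at least $\frac12q^{-r}$. After $X_j$ is chosen, $c_j$ is suitable with probability at least $q^{-r}$.

By Lemma 2, one trial succeeds with probability at least $2^{-r-1}q^{-2r(s+r)}$. So $q^{O(r\sqrt m)}$ trials suffice. □

## 4 Tensors of higher order

Let $L$ now be an $m$-dimensional space of symmetric $d$-linear forms on $\mathbb R^n$. Consider the problem:

$$\text{Decide whether }u^{\otimes d}\in L\text{ for some nonzero }u\in\mathbb R^n. \tag{4.1}$$

For an orthonormal basis $A_1,\dots,A_m$ of $L$, this asks whether the form $\sum_kA_k(u,\dots,u)^2$ attains its upper bound one on the unit sphere. For $d=2$ this is the form in (1.1).

**Theorem 3** *For fixed $d\ge2$, problem (4.1) can be solved deterministically in time $m^{O(m^{1/d})}\ell^{O(1)}$.*

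**Proof:**
A nonzero symmetric tensor is a multiple of some $u^{\otimes d}$ exactly when its $n\times n^{d-1}$ flattening has rank one. Select $m$ entries that determine an element of $L$. Select also at most $m^2$ minors of order two of the flattening that span all such minors as quadratic forms on $L$. Restriction to the indices involved is injective on $L$ and preserves the answer. Thus we may assume $n=O(m^2)$.

Let $u^{\otimes d}\in L$, with $u^{(j)}\ne0$, and put $K=u^\perp$. Call a vector in $K$ *special* if its coordinates other than the $j$th are given by (2.2). By Corollary 1, there are $ds$ special vectors, $s=\lfloor4m^{1/d}\rfloor$, such that all forms in the corresponding space $L_1$ vanish on $K^d$. Note that $u^{\otimes d}\in L_1$.

Let $p$ be the largest integer for which

$$X(g_1,\dots,g_p,e_j,\dots,e_j)\ne0 \tag{4.2}$$

for some $X\in L_1$ and $g_1,\dots,g_p\in K$. Then $0\le p\le d-1$. By multilinearity, the vectors $g_i$ can be taken special, and $X$ can be taken from any spanning set of $L_1$.

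Replace the last $e_j$ in (4.2) by a variable vector. The resulting linear function is nonzero. By symmetry and the maximality of $p$, it vanishes on $K$. Hence its coefficient vector is a nonzero multiple of $u$.

Now enumerate $j$, $p$ and the $ds+p$ integers $\tau$. Let $y$ consist of the $j$th coordinates of the special vectors. The equations defining $L_1$ have coefficients affine in $y$, so Lemma 3 gives $m^2$ polynomial candidates for $X$. Each gives a candidate $\Phi(y)$ for a multiple of $u$, of degree at most $2m+d$.

Thus (4.1) has a positive answer if and only if one of the systems

$$\Phi(y)^{\otimes d}\in L,\qquad\|\Phi(y)\|^2>0$$

is solvable. The first condition becomes one equation after summing squares. There are $m^{O(m^{1/d})}$ systems, each of degree $O(m)$ in $O(m^{1/d})$ variables. It remains to apply (R). □

## 5 Lower bounds for the exponents

Denote by $\sigma(r)$ the largest size of a subset of $\{1,\dots,r\}$ containing no three-term arithmetic progression. By Behrend's theorem [2], $\sigma(r)\ge re^{-O(\sqrt{\ln r})}$.

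**Theorem 4** *Under ETH there is a constant $c>0$ such that the following holds for deterministic algorithms.*

1. *For each fixed $d\ge2$, problem (4.1) cannot be solved in time $2^{cm^{1/d}}\ell^{O(1)}$. For $d=2$ this applies to the test $R(L)=1$.*

2. *For each fixed $r\ge1$, problem (3.1) cannot be solved in time $2^{c\sigma(r)\sqrt m}\ell^{O(1)}$, over the reals or over any fixed finite field.*

**Proof:**
Take a 3-CNF formula with $N$ clauses. Replace a clause with literals $l_1,l_2,l_3$ by the equations

$$(1-l_1)(1-l_2)=z,\qquad z(1-l_3)=0,$$

with a new unknown $z$. Add the equation $x^2=x$ for every unknown $x$. Over any field, we obtain an equivalent system with at most $4N$ unknowns and at most $6N$ equations. Each equation has the form $\varphi\varphi'=\varphi''$ with affine functions $\varphi,\varphi',\varphi''$.

For the first statement, homogenize the system using one more unknown. The equations $x^2=x$ show that this unknown is nonzero in each nonzero solution $u$. Multiply all equations by all monomials of degree $d-2$. The products are linear conditions on $u^{\otimes d}$, and we let $L$ be their common kernel. Then (4.1) is equivalent to satisfiability, and $m^{1/d}\le4N+1$.

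For the second statement we use the construction of Ruzsa and Szemerédi [16]. Let $S\subseteq\{1,\dots,r\}$ be a progression-free set of size $\sigma(r)$, and put $B=\lceil6N/(r\sigma(r))\rceil$. Note that

$$\operatorname{rank}\begin{pmatrix}I_r&V\\U&W\end{pmatrix}\le r\iff W=UV.$$

Index the rows of $U$ and the columns of $V$ by the pairs $(\beta,i)$ with $1\le\beta\le B$, $1\le i\le3r$. Assign to each equation its own triple $(\beta,j,a)$, with $1\le j\le r$ and $a\in S$, and put

$$U_{(\beta,j+a),\,j}=\varphi,\qquad V_{j,\,(\beta,j+2a)}=\varphi',\qquad W_{(\beta,j+a),(\beta,j+2a)}=\varphi''.$$

Different triples use different positions. Set the other entries of $U$ and $V$ to zero, and let the other entries of $W$ be new unknowns.

Consider the entry of $UV$ in the position of $\varphi''$. An inner index $j'$ contributes to it only if $j+a=j'+a'$ and $j+2a=j'+2a''$ for some $a',a''\in S$. Then $a+a'=2a''$, so $a=a'=a''$ and $j'=j$. Hence this entry is $\varphi\varphi'$, and the rank condition can be met exactly when the formula is satisfiable.

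Here $m\le1+4N+(3rB)^2$, so $\sigma(r)\sqrt m\le19N$ for large $N$. Both statements follow with $c=\delta/20$. □

The same reductions apply to randomized algorithms under the randomized form of ETH. Under that hypothesis, for fixed $q$ and $r$, the complexity $2^{\Theta(\sqrt m)}$ in Theorem 2 is optimal. Over the reals, a factor $\ln m$ remains between the upper and lower exponents. In both cases their dependence on $r$ agrees up to a factor $r^{o(1)}$.

## 6 Radius greater than one

By (1.2), $R(L)\le\rho$ if and only if some $X\in L$ satisfies $\det(I-X)=0$ and $\|X\|_F^2\le\rho^2$. By (R), this can be tested in time $n^{O(m)}\ell^{O(1)}$. We show that above the unit radius the exponent must indeed be linear in $m$.

**Theorem 5** *Fix a rational $\rho>1$. Under ETH, the inequality $R(L)\le\rho$ cannot be tested in time $f(m)\ell^{o(m)}$ for any computable function $f$.*

**Proof:**
Under ETH, the existence of a $k$-clique in a graph with $N$ vertices cannot be decided in time $f(k)N^{o(k)}$ [4]. Let the graph have vertices $1,\dots,N$ and edge set $E\ne\emptyset$, and let $2\le k\le N$. We construct two spaces of dimension $2k+1$ whose radii reveal the answer. All constants may depend on $\rho$.

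*1. A polynomial for the clique problem.* Let $v=(\zeta_1,\dots,\zeta_k)\in\mathbb C^k$, with $\zeta_i=x_i+\mathrm iy_i$. Define

$$P(v)=\sum_{i<j}\ \prod_{(a,b):\,\{a,b\}\in E}\big[(y_i-ax_i)^2+(y_j-bx_j)^2\big].$$

This form has degree $D=4|E|$. Each product involves four real variables. Hence we can write $P$ in polynomial time as a sum of $N^{O(1)}$ terms

$$\operatorname{Re}(c\,\xi_1\cdots\xi_D), \tag{6.1}$$

where $c\in\mathbb Q[\mathrm i]$ and each $\xi_j$ is some $\zeta_i$ or $\bar\zeta_i$.

If there is a $k$-clique, then $P$ has a zero with any prescribed moduli $|\zeta_i|$. If there is none, then for each $\gamma>0$,

$$\min_i|\zeta_i|\ge(2N+3)\gamma\quad\Longrightarrow\quad P(v)\ge\gamma^D. \tag{6.2}$$

Indeed, if $|y_i-ax_i|<\gamma$ for two vertices $a$, then $|x_i|<2\gamma$ and $|y_i|<(2N+1)\gamma$, contradicting the assumption. Let the vertex $a_i$ minimize $|y_i-ax_i|$. For some $i<j$, the pair $\{a_i,a_j\}$ is not an edge. Every factor of the corresponding product is then at least $\gamma^2$.

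*2. A formula for the radius.* Fix a rational $\kappa\in(0,1)$ with $\alpha\stackrel{\rm def}{=}1+\kappa^2<\rho^2$. Regard complex vectors as real vectors of twice the dimension, and Hermitian matrices as real symmetric operators on them. Frobenius norms refer to these real operators.

Let a vector $b(v)$ and a symmetric operator $M(v)$ be real-linear in $v$, with $\|b(v)\|\ge\|v\|$ and $\|M(v)\|\le\frac12\|v\|$. Let $L$ consist of the matrices

$$X(t,v)=\begin{pmatrix}t&b(v)^T&0\\b(v)&M(v)&0\\0&0&\kappa t\end{pmatrix},\qquad t\in\mathbb R,\ v\in\mathbb C^k.$$

For $\|v\|\le1$ denote

$$\Psi(v)=\langle(I-M(v))^{-1}b(v),b(v)\rangle\ge0,\qquad Q(v)=2\|b(v)\|^2+\|M(v)\|_F^2.$$

The matrix $X(1,0)$ shows that $R(L)^2\le\alpha<2$. So in (1.2) it suffices to consider $|t|\le1$ and $\|v\|\le1$. There, by the Schur complement, $\lambda_{\max}(X)\ge1$ if and only if $t+\Psi(v)\ge1$. Thus

$$R(L)^2=\min_{\|v\|\le1}F(v),\qquad F(v)=\alpha\,(1-\Psi(v))_+^2+Q(v). \tag{6.3}$$

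The functions $\Psi$ and $Q$ are additive under direct sums of pairs $(b,M)$. We use pairs of two kinds. Call a function *radial* if it depends only on the numbers $p_i=|\zeta_i|^2$, and put $\theta=\sum_ip_i$.

*3. The balancing pair.* Define $B(v):\mathbb C^k\to\mathbb C^{k(k-1)/2}$ by $(B(v)u)_{ij}=\zeta_iu_j+\zeta_ju_i$ for $i<j$. Then $\|B(v)\|\le\sqrt2\|v\|$. For a small rational $\eta>0$, take

$$b=\begin{pmatrix}v\\0\end{pmatrix},\qquad M=\eta\begin{pmatrix}0&B(v)^*\\B(v)&0\end{pmatrix}.$$

Changing the arguments of the numbers $\zeta_i$ amounts to a diagonal unitary change of basis. Hence both contributions of this pair are radial. They are

$$\begin{aligned}
\Psi&=v^*(I-\eta^2B^*B)^{-1}v=\theta+2\eta^2\Big(\theta^2-\sum_ip_i^2\Big)+O(\eta^4),\\
Q&=\big(2+4(k-1)\eta^2\big)\theta.
\end{aligned} \tag{6.4}$$

*4. The monomial pairs.* Take a term (6.1) and a small rational $\varepsilon>0$. Let $M$ be the Hermitian tridiagonal matrix of order $D-1$ with zero diagonal and subdiagonal $\varepsilon\xi_2,\dots,\varepsilon\xi_{D-1}$. Put

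$$b=\varepsilon\big(\xi_1e_1\pm\overline{c\,\xi_D}\,e_{D-1}\big).$$

The contribution to $Q$ is radial and does not depend on the sign. By the recurrence for tridiagonal determinants, $\Delta=\det(I-M)$ and the diagonal entries of $(I-M)^{-1}$ are radial, and $1-D\varepsilon^2\le\Delta\le1$ on the unit ball. The lower left entry of the inverse is $\varepsilon^{D-2}\xi_2\cdots\xi_{D-1}/\Delta$. So the contribution to $\Psi$ is a radial function plus

$$\pm2\varepsilon^D\operatorname{Re}(c\,\xi_1\cdots\xi_D)/\Delta.$$

Form $L^0$ from the balancing pair and, for each term of $P$, two monomial pairs with signs $+,-$. Form $L^1$ in the same way with signs $-,-$. Denote the corresponding functions by $\Psi_0,F_0$ and $\Psi_1,F_1$. The two spaces have the same $Q$, and $F_0$ is radial.

Put

$$\theta_0=1-\frac1\alpha\in\Big(0,\frac12\Big),\qquad\gamma=\frac{\theta_0}{2k(2N+3)},\qquad\eta=\frac{\eta_0}k,$$

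where $\eta_0$ is a sufficiently small constant. Since $P$ has polynomial length, we can choose $\varepsilon=2^{-N^{O(1)}}$ so that, on the unit ball, all monomial pairs together contribute at most $\eta^4$ to $\Psi$ and to $Q$, and

$$\Big|\frac{\Psi_0-\Psi_1}{4\varepsilon^D}-P\Big|\le\frac{\gamma^D}{32}. \tag{6.5}$$

Both spaces satisfy the assumptions of Step 2 and have rational bases of length $N^{O(1)}$.

*5. Comparison of the radii.* By (6.3) and (6.4), each of $F_0,F_1$ equals

$$2-\frac1\alpha+\alpha(\theta-\theta_0)^2+4(k-1)\eta^2\theta-4\alpha\eta^2(1-\theta)\Big(\theta^2-\sum_ip_i^2\Big)+O(\eta^4).$$

Hence a minimizer of either function has $|\theta-\theta_0|=O(\sqrt k\,\eta)$. Comparing it with a vector having the same $\theta$ and equal $p_i$, we get $\sum_i(p_i-\theta/k)^2=O(\eta^2)$. For small $\eta_0$, it follows that $|\zeta_i|\ge p_i\ge\theta_0/(2k)$ for all $i$. Moreover, $\Psi_0,\Psi_1\le\frac34$ at all points with the same moduli. At these points

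$$F_1-F_0=\chi\cdot(\Psi_0-\Psi_1),\qquad\chi=\alpha(2-\Psi_0-\Psi_1)\in\Big[\frac12,4\Big]. \tag{6.6}$$

If there is a $k$-clique, then, since $F_0$ is radial, one of its minimizers is a zero of $P$. By (6.5) and (6.6),

$$R(L^1)^2-R(L^0)^2\le\tfrac12(\varepsilon\gamma)^D.$$

If there is no $k$-clique, apply (6.2), (6.5) and (6.6) at a minimizer of $F_1$. This gives

$$R(L^1)^2-R(L^0)^2\ge\tfrac{31}{16}(\varepsilon\gamma)^D.$$

So it suffices to compute both radii to accuracy $2^{-N^{O(1)}}$.

*6. Reduction to the fixed threshold.* Both radii belong to $[1,\rho)$. Put $J=\lceil\rho^2\rceil$. For rational $\lambda\in[0,1]$, replace each matrix $X$ by the direct sum of $X$ and $J$ copies of $\lambda X$. This preserves the dimension and, by (1.2), multiplies the radius by $\sqrt{1+J\lambda^2}$.

Bisection in $\lambda$ therefore gives the required accuracy after $N^{O(1)}$ tests of the inequality $R\le\rho$. Each test has $m=2k+1$ and $\ell=N^{O(1)}$. A test running in time $f(m)\ell^{o(m)}$ would contradict the lower bound for cliques. □
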